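# Global hyperbolic controller forms for a geometrically exact Timoshenko beam

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperbolic controller form (HCF) is studied for the geometrically exact beam, the nonlinear three-dimensional version of the Timoshenko beam. The beam has constant mass and stiffness matrices, carries no distributed loads, and is clamped at one end and fully actuated at the other. The load at the clamp is a flat output. In the linear case, a quasi-static feedback makes each component of this output follow a new input after its own transport time. We show that this design persists near every trajectory and ask when it is global, that is, defined for all data with a control effort that is bounded on bounded sets. For straight beams with diagonal mass and stiffness matrices and distinct shear and bending speeds, it is global if and only if the three force waves share one speed and the three moment waves share one speed. The usual isotropic beam violates this condition. The obstruction is an explosive three-wave resonance, and a dynamic extension removes it. For all constant mass and stiffness matrices, a global analytic diffeomorphism maps the extended state to that of six decoupled linear transport equations without input predictions.

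## I. Introduction

A flat nonlinear ordinary differential equation can be turned into chains of integrators by dynamic feedback [2] or, without additional controller states, by quasi-static feedback [3]. For hyperbolic systems, transport equations take the place of the chains, which leads to the hyperbolic controller form (HCF) [4], [5]. With several inputs, this form may involve input predictions [6]. Schmidt, Gehring and Irscheid [1] derive such a form for the linear Timoshenko beam, together with a quasi-static feedback under which each channel responds after its own transport time. They ask whether the predictions can be avoided. Closely related closed loops result from backstepping [7], [8].

Less is known for nonlinear hyperbolic systems, even though nonlinearity is the original motivation for flatness. Flatness-based designs for quasilinear systems are given in [9], and a scalar transport equation with Volterra nonlinearities is linearized in [10]. The closest nonlinear multi-input result is [11], where predictions along characteristics give stabilization and boundary tracking for globally Lipschitz nonlinearities. That assumption excludes the geometrically exact beam [12], [13], whose nonlinearity is quadratic. For this model, local stabilization [14], local controllability of nodal profiles [15] and global well-posedness in the energy space [16] are known.

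This paper determines how far the design of [1] extends to the geometrically exact beam with constant mass and stiffness matrices, using the load at the clamp as flat output. The quasi-static feedback exists near every trajectory, and it is global if no three waves with different velocities are coupled (Theorem 2). Under non-resonance assumptions, this algebraic condition is also necessary (Theorem 4). When it fails, there is a bounded set of smooth initial states for which the closed-loop behavior of the linear design requires unbounded control effort, whatever the controller (Theorem 3). A dynamic extension, in contrast, always yields a global HCF, and this form is free of input predictions (Theorem 1).

The proofs use several known ideas. Estimates for products of waves with different velocities go back to Tartar [17], and their relevance for the beam is noted in [14]. Energy estimates in the spatial direction are taken from [18], and the construction of controls by a spatial Cauchy problem from [19]. Explosive three-wave interactions are classical [20] and were used in [21] to disprove a priori estimates for conservation laws. For the beam, the interaction explodes neither in time nor in space. The new observation is that it explodes in the directions between a fast and a slow characteristic, and that quasi-static feedback requires solving the equations in exactly these directions.

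Section II states the problem and Section III derives the flatness-based parametrization. Section IV constructs both linearizing feedbacks. Section V proves the obstruction and the resulting criterion, and Section VI gives the tracking controllers.

*Notation:* Superscripts $-$ and $+$ mark waves travelling toward and away from the clamp. The letter $C$ denotes constants that depend only on the beam and the domain under consideration.

## II. Problem statement

Let $g(z,t)\in SE(3)$ be the pose of the cross-section at $z\in[0,1]$. We identify the Lie algebra of $SE(3)$ with $\mathbb R^6$, listing translations first, with the bracket

$$[(v,\omega),(v',\omega')]=(\omega\times v'-\omega'\times v,\ \omega\times\omega'),$$

and write $\mathrm{ad}_a b=[a,b]$. The velocity is $V=g^{-1}\partial_tg$. The strain $\varepsilon$ is defined by $g^{-1}\partial_zg=\xi_0(z)+\varepsilon$, where the bounded function $\xi_0$ describes the undeformed beam. With the internal forces and moments $F=K\varepsilon$, the equations of motion [13], [14] are

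$$\partial_t\varepsilon=\partial_zV+[\xi_0+\varepsilon,V],\qquad M\partial_tV-\mathrm{ad}_V^TMV=\partial_zF-\mathrm{ad}_{\xi_0+\varepsilon}^TF. \tag{1}$$

The mass and stiffness matrices $M,K\in\mathbb R^{6\times6}$ are constant, symmetric and positive definite. The boundary conditions (BCs) are

$$V(0,t)=0,\qquad F(1,t)=u(t). \tag{2}$$

We call the beam *standard* if $\xi_0=(1,0,0,0,0,0)$, $M=\mathrm{diag}(m,m,m,J_1,J_2,J_3)$ and $K$ is diagonal. Its force waves (one axial, two shear) have the speeds $\alpha_i=\sqrt{K_{ii}/m}$. Its moment waves (one torsional, two bending) have the speeds $\beta_i=\sqrt{K_{i+3,i+3}/J_i}$. The linearization at rest contains two copies of the beam in [1], with speeds $(\alpha_2,\beta_3)$ and $(\alpha_3,\beta_2)$.

The objective is to obtain decoupled linear transport dynamics by state feedback, with no restriction on the size of the motion. We proceed in three steps:

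1. All trajectories are parametrized by the load at the clamp.
2. Linearizing feedbacks are constructed with and without controller states.
3. We decide when the feedback without controller states is global.

## III. Flatness-based parametrization

### A. Preliminary transformations

Choose $\lambda_i>0$ and $q_i\in\mathbb R^6$, $i=1,\dots,6$, with $Kq_i=\lambda_i^2Mq_i$ and $\lambda_iq_i^TMq_j=\delta_{ij}$. For a standard beam, we take multiples of the coordinate vectors. The transport times are $\tau_i=1/\lambda_i$, and $\tau=\max_i\tau_i$.

The indices $k,a,b$ run over the twelve components $x_i^\mp$ of a new state $x$. Set $\sigma_a=1$ for $x_i^-$ and $\sigma_a=-1$ for $x_i^+$. In both cases put $q_a=q_i$, $c_a=\sigma_a\tau_i$ and $p_a=Mq_a/c_a$. We call $c_a$ the *slowness* of $x_a$. The Riemann coordinates $x$ are defined by

$$V=\sum_aq_ax_a,\qquad F=\sum_ap_ax_a. \tag{3}$$

Then $\varepsilon=\sum_a c_aq_ax_a$, $MV=\sum_a c_ap_ax_a$ and $p_k^Tq_a+q_k^Tp_a=2\sigma_k\delta_{ka}$. With $D_k=\partial_z-c_k\partial_t$ and $\xi=\xi_0+\varepsilon$, (1) gives

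$$2\sigma_kD_kx_k=-p_k^T[\xi,V]+F^T[\xi,q_k]-(MV)^T[V,q_k].$$

Inserting (3) and renaming the summation indices yields

$$D_kx_k=f_k(x):=\sigma_k\big((Sx)_k+Q_k(x)\big),\qquad Q_k(x)=\tfrac12\sum_{a,b}\Gamma_{kab}\,c_b\,x_ax_b, \tag{4}$$

where

$$S_{ka}=\tfrac12\big(p_a^T[\xi_0,q_k]-p_k^T[\xi_0,q_a]\big),\qquad \Gamma_{kab}=p_k^T[q_a,q_b]+p_a^T[q_b,q_k]+p_b^T[q_k,q_a]. \tag{5}$$

The matrix $S(z)$ is skew-symmetric and $\Gamma$ is totally antisymmetric. Hence

$$\sum_kx_kQ_k(x)=0,\qquad \sum_kc_kx_kQ_k(x)=0. \tag{6}$$

Moreover, $Q_k=\frac14\sum_{a,b}\Gamma_{kab}(c_b-c_a)x_ax_b$ contains no product of waves with equal slowness.

The BCs become

$$x^+(0,t)=-x^-(0,t),\qquad x^-(1,t)=\bar u(t). \tag{7}$$

Here the new input $\bar u_i=\frac12q_i^T(u+\lambda_iMV(1,t))$ results from a static feedback of the end velocity. The candidate flat output is the load at the clamp in modal coordinates,

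$$y_i(t)=x_i^-(0,t)=\tfrac12q_i^TF(0,t). \tag{8}$$

### B. Solutions along rays

The *ray* $(i,s)$ is the broken line formed by the incoming leg $t=s-\tau_iz$ and the outgoing leg $t=s+\tau_iz$, $0\le z\le1$. The *amplitude* of $x$ on this ray is $x_i^-$ on the first leg and $-x_i^+$ on the second. The BC at $z=0$ says that the amplitude is continuous at the vertex $(0,s)$, where it equals $y_i(s)$.

Each domain $\Omega$ below is a compact polygon in $[0,1]\times\mathbb R$ whose union with its mirror image in $z=0$ is convex. Every ray therefore meets $\Omega$ in a connected set. For $\Omega'\subseteq\Omega$, let $x_i^*(s)$ be the supremum of the absolute amplitude over the part of the ray $(i,s)$ in $\Omega'$, and put

$$\|x\|_{\Omega'}^2=\sum_i\int x_i^*(s)^2\,\mathrm ds .$$

Let $\mathcal X(\Omega)$ be the Banach space of those $x$ whose amplitude is continuous on almost every ray and for which $\|x\|_\Omega<\infty$.

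For $c_a\ne c_b$, the map $(z,t)\mapsto(t+c_az,\,t+c_bz)$ is invertible. This change of variables gives $\|x_a\tilde x_b\|_{L^2(\Omega')}\le|c_a-c_b|^{-1/2}\|x\|_{\Omega'}\|\tilde x\|_{\Omega'}$, and thus

$$\|f(x)-f(\tilde x)\|_{L^2(\Omega')}\le C\big(1+\|x\|_{\Omega'}+\|\tilde x\|_{\Omega'}\big)\|x-\tilde x\|_{\Omega'}. \tag{9}$$

A *solution* on $\Omega$ is an element of $\mathcal X(\Omega)$ that satisfies (4) in integrated form along almost every ray. A *trajectory* on a time interval is a solution on $[0,1]\times J$ for each compact subinterval $J$. It has a state $x(\cdot,t)\in X=L^2(0,1)^{12}$ for every $t$, and its traces $y$ and $\bar u$ are locally square integrable. Classical solutions are trajectories.

All constructions in this paper are instances of one type of problem. A *ray problem* prescribes the amplitude $d_i(s)$ at one *base point* in $\Omega$ on each ray that meets $\Omega$. The data $d_i$ are in $L^2$, and the base points depend piecewise affinely on $s$. The base point divides the part of the ray in $\Omega$ into two branches, possibly trivial. Regarding $d$ as an element of $\mathcal X(\Omega)$ with constant amplitudes, the problem reads

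$$\Psi(x):=x-\mathcal Jf(x)=d, \tag{10}$$

where $\mathcal J$ integrates along the rays from the base points. Two properties of a ray problem are needed.

- It is *ordered* if some bounded, piecewise affine function $r\ge0$ on $\Omega$ increases along every branch, away from the base point, by at least the distance covered in $z$.
- Let $o_a(z,t)=\pm1$ be the sign of $\mathrm dz$ when moving away from the base point along the leg of $x_a$ through $(z,t)$. The problem is *conservative* if there are constants $w_a>0$, equal for $x_i^-$ and $x_i^+$, such that almost everywhere in $\Omega$

$$\sum_aw_a\,o_a\,\sigma_a\,x_aQ_a(x)=0\quad\text{for all }x\in\mathbb R^{12}. \tag{11}$$

**Lemma 1.** *Consider an ordered ray problem.*

*(a) For every $R$ there is an $L$ such that $\|x-\tilde x\|_\Omega\le L\|\Psi(x)-\Psi(\tilde x)\|_\Omega$ whenever $\|x\|_\Omega,\|\tilde x\|_\Omega\le R$. The map $\Psi$ is an analytic diffeomorphism of $\mathcal X(\Omega)$ onto an open subset of $\mathcal X(\Omega)$.*

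*(b) If the problem is also conservative, it has a unique solution for all data $d$. The solution depends analytically on $d$ and is Lipschitz in $d$ on bounded sets.*

*Proof.* See the Appendix. ∎

### C. Derivation of the parametrization

For $T\ge0$, define

$$\Delta_T=\{(z,t):\ 0\le z\le1,\ -\tau(1-z)\le t\le T+\tau(1-z)\},$$

and let $\Delta_T^+$ be its part with $t\ge0$. The two identities in (6) provide two conservative problems.

In the *temporal problem*, the base point is the point of the ray in $\Omega$ that is closest to $t=0$. It is ordered by $r=|t|/\min_i\tau_i$. Since $o_a\sigma_a=-\operatorname{sgn}t$, it is conservative with $w_a=1$. On $[0,1]\times[0,T]$ its data are $x(\cdot,0)$ and $\bar u$. The plant is therefore globally well-posed, in agreement with [16].

In the *spatial problem* on $\Delta_T$, the base points are the vertices, and the data are the values of $y$ on $(-\tau,T+\tau)$. It is ordered by $r=z$. Since $o_a=1$, it is conservative with $w_a=|c_a|$.

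**Lemma 2 (flatness).** *Every $y\in L^2_{\rm loc}(\mathbb R)^6$ is the output (8) of exactly one trajectory on $\mathbb R$. The restriction of this trajectory to $[0,1]\times[t_0,t_1]$, including the input, depends only on $y$ on $(t_0-\tau,t_1+\tau)$.*

*Proof.* Apply Lemma 1(b) to the spatial problem on time shifts of $\Delta_T$. By uniqueness, the solutions on nested domains agree. ∎

## IV. Hyperbolic controller form (HCF)

### A. Dynamic feedback

In view of Lemma 2, we define the HCF state

$$\eta(s,t)=y(t+s),\qquad s\in(-\tau,\tau). \tag{12}$$

The function $\eta(\cdot,0)$ is the data of the spatial problem on the triangle $\Delta_0$.

The data of the temporal problem on the same triangle have two parts. Rays with $|s|<\tau_i$ cross $t=0$, and their amplitudes there form the state $x(\cdot,0)$. Rays with $\tau_i<|s|<\tau$ have their base points on the slanted sides. Their amplitudes form an element

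$$\zeta\in Z=\prod_{i=1}^6L^2\big(\{\tau_i<|s|<\tau\}\big).$$

Thus $\zeta$ records fast waves that have not yet entered the beam or have already left it. It will be the controller state. Let $\Phi(\eta)=(x(\cdot,0),\zeta)$ be the temporal data of the solution with spatial data $\eta$.

Given $x_0\in X$, $\zeta_0\in Z$ and a new input $v\in L^2_{\rm loc}([0,\infty))^6$, the dynamic feedback sets

$$y|_{(-\tau,\tau)}=\Phi^{-1}(x_0,\zeta_0),\qquad y(t+\tau)=v(t),\quad t>0. \tag{13}$$

It applies the input $\bar u$ that belongs to this $y$ by Lemma 2, and takes $\zeta(t)$ to be the second component of $\Phi(y(t+\cdot))$.

**Theorem 1 (global HCF).** *The map $\Phi:L^2(-\tau,\tau)^6\to X\times Z$ is an analytic diffeomorphism, and $\Phi$ and $\Phi^{-1}$ are Lipschitz on bounded sets. Under (13), the beam starting at $x_0$ satisfies $(x(\cdot,t),\zeta(t))=\Phi(\eta(\cdot,t))$, where*

$$\partial_t\eta(s,t)=\partial_s\eta(s,t),\qquad \eta(\tau,t)=v(t). \tag{14}$$

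*On any interval $[t_0,t_1]$, both $\bar u$ and $\zeta$ depend only on $x(\cdot,t_0)$, $\zeta(t_0)$ and $v|_{(t_0,t_1)}$. Every trajectory on $t\ge0$ is obtained from some $\zeta_0$ and $v$.*

*Proof.* By Lemma 1(b), the spatial data and the temporal data each parametrize the set of all solutions on $\Delta_0$ bijectively. Both parametrizations are analytic and Lipschitz on bounded sets. Reading off either set of data is a bounded linear operation on $\mathcal X(\Delta_0)$. This proves the claims on $\Phi$.

The trajectory defined by (13) has the initial state $x_0$. By uniqueness for the temporal problem, it is the response of the plant to $\bar u$. Time invariance and (12) give the relation to $\eta$ and (14). The pair $(x(\cdot,t_0),\zeta(t_0))$ and $v|_{(t_0,t_1)}$ determine $y$ on $(t_0-\tau,t_1+\tau)$, and hence $\bar u$ and $\zeta$ on $[t_0,t_1]$.

Finally, consider any trajectory on $t\ge0$. Complete its temporal data on $\Delta_0^+$ by zero on the rays with $s<-\tau_i$. The resulting solution on $\Delta_0$ agrees with the trajectory on $\Delta_0^+$ and so extends it to every $\Delta_T$. By uniqueness for the spatial problem, the trajectory is the one generated by its own output through (13). ∎

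The controller may thus be restarted from the measured state at arbitrary instants without changing the nominal motion. Neither (14) nor $\Phi$ involves input predictions. This gives a classical HCF, as asked for in [1], for the extended state $(x,\zeta)$.

### B. Quasi-static feedback

To avoid controller states, each component of $y$ is assigned its own transport time. Given $x_0$ and $v$, we look for a trajectory on $t\ge0$ with

$$x(\cdot,0)=x_0,\qquad y_i(t+\tau_i)=v_i(t),\quad t>0,\quad i=1,\dots,6. \tag{15}$$

Then $\eta_i(s,t)=y_i(t+s)$, $0<s<\tau_i$, satisfies $\partial_t\eta_i=\partial_s\eta_i$ and $\eta_i(\tau_i,t)=v_i(t)$. The remaining dynamics have finite memory by Lemma 2. We call the map $(x_0,v)\mapsto\bar u$ the *quasi-static feedback*. It is *global* if (15) is solvable for all $(x_0,v)$ and $\|\bar u\|_{L^2(0,\tau)}$ is bounded whenever $\|x_0\|_X$ and $\|v\|_{L^2(0,2\tau)}$ are bounded.

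**Remark 1.** For the linear Timoshenko beam, (15) is the decoupling of [1]. Evaluating the parametrization (16) of [1] at $z=0$ shows that the new input used there differs from $v$ by an invertible triangular transformation that does not involve the state. In particular, the finite-time controller of [1] with zero reference produces (15) with $v=0$.

Problem (15) is a ray problem on $\Delta_T^+$, which we call the *mixed problem*. The base point lies on $t=0$ if $|s|<\tau_i$ and at the vertex if $s>\tau_i$.

To see that it is ordered, divide $\Delta_T^+$ into sectors by the distinct lines $t=\tau_i(1-z)$. Number the sectors $j=0,1,\dots$ by increasing $t/(1-z)$, and choose $c^{(j)}$ in the interior of the range of this ratio in sector $j$. On an incoming leg,

$$\frac t{1-z}=\tau_i+\frac{s-\tau_i}{1-z}.$$

There are three cases.

- For $s<\tau_i$, the incoming leg is traversed toward $z=0$ and lies in sectors with $c^{(j)}<\tau_i$.
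- For $s>\tau_i$, it is traversed away from $z=0$ and lies in sectors with $c^{(j)}>\tau_i$.
- Outgoing legs are traversed with increasing $z$ and $t$.

In each case the sector number does not decrease, and $t+c^{(j)}z$ increases at a positive rate within sector $j$. Hence $r=A_1(t+c^{(j)}z+jA_2)$ orders the problem for sufficiently large constants $A_1,A_2$.

Neither identity in (6) makes the mixed problem conservative. This leads to the condition

$$\Gamma_{kab}=0\quad\text{whenever }c_k,\ c_a,\ c_b\text{ are pairwise different.} \tag{16}$$

**Theorem 2.** *Problem (15) has at most one solution, and $\bar u|_{(0,T)}$ depends only on $x_0$ and the functions $v_i|_{(0,T+\tau-\tau_i)}$. Solvability depends only on $x_0$ and the functions $v_i|_{(0,\tau-\tau_i)}$, and holds on an open set of these data. In particular, it holds near the data of every trajectory. If (16) is satisfied, the quasi-static feedback is global.*

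*Proof.* Lemma 1(a) on $\Delta_T^+$ gives the first assertion. On $\Delta_0^+$, it gives an open set of data with a solution. Such a solution extends to $\Delta_0$ as in the proof of Theorem 1. Continuing its output beyond $t=\tau$ according to (15) and applying Lemma 2 gives a trajectory that satisfies (15).

Now assume (16) and fix a slowness $\gamma$. Write $x=\sum_{\gamma'}x_{(\gamma')}$, where $x_{(\gamma')}$ collects the components with slowness $\gamma'$, and regard $\Gamma$ as a trilinear form. Then

$$\sum_{k:\,c_k=\gamma}x_kQ_k(x)=\tfrac12\sum_{\gamma',\gamma''}\gamma''\,\Gamma\big(x_{(\gamma)},x_{(\gamma')},x_{(\gamma'')}\big)=0 .$$

Terms with three different slownesses vanish by (16), and all others vanish by antisymmetry. At each point, $o_a\sigma_a$ depends only on $c_a$. So (11) holds with $w_a=1$, and Lemma 1(b) applies. ∎

**Remark 2.** The times $\tau_i$ in (15) cannot be replaced by other times $\ell_i\ge0$ if the problem is to be uniquely solvable for all data. To see this, let $x_0=0$ and $0<s<\tau_i$. On the incoming leg $(i,s)$, the components $x_{(\tau_i)}$ start from zero and satisfy

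$$|Dx_{(\tau_i)}|\le C(1+h)(|x_{(\tau_i)}|+h),$$

where $h$ is the norm of the other components. Those are transversal to the leg, so $\int h^2\,\mathrm dz\le C\|x\|^2_{\Delta_0^+}$. By Gronwall's inequality, $y_i$ is essentially bounded on $(0,\tau_i)$. If $\ell_i<\tau_i$, an input $v_i$ that is unbounded on $(0,\tau_i-\ell_i)$ therefore cannot be followed. If all $\ell_i\ge\tau_i$ and one inequality is strict, Theorem 2 allows small nonzero values of $y_i$ on $(\tau_i,\ell_i)$, and uniqueness fails.

## V. Limits of the quasi-static design

### A. Explosive three-wave resonance

Consider slownesses $\gamma_1<0<\gamma_2<\gamma_3$, which describe an outgoing wave, a fast incoming wave and a slow incoming wave. Throughout this subsection, $(j,l,m)$ is a cyclic permutation of $(1,2,3)$. Put

$$\omega_j=\gamma_m-\gamma_l,\qquad s_j=t+\gamma_jz .$$

Then $\omega_1,\omega_3>0>\omega_2$, and

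$$\omega_1s_1+\omega_2s_2+\omega_3s_3=0. \tag{17}$$

Let $e_j\in\mathbb R^{12}$ be unit vectors supported on the components with slowness $\gamma_j$. We call them an *isolated triad* if $\Gamma_0=\Gamma(e_1,e_2,e_3)\ne0$ and, for every $j$ and $k$,

- **(I1)** $(Se_j)_k=0$ if $c_k=\gamma_j$;
- **(I2)** $\Gamma(\cdot,e_l,e_m)_k=\Gamma_0\,(e_j)_k$ if $c_k=\gamma_j$;
- **(I3)** $\Gamma(\cdot,e_l,e_m)_k=0$ if $\omega_l(\gamma_l-c_k)=\omega_m(\gamma_m-c_k)$.

These conditions say that three waves with phases $\omega_js_j$ resonate with each other and with no further wave.

**Theorem 3.** *Suppose that the beam has an isolated triad. Then there are states $x_0^n\in C_c^\infty(0,1)^{12}$, $n\in\mathbb N$, bounded in $L^\infty$, such that*

$$\inf\big\{\|\bar u\|_{L^2(0,\tau)}:\ x(\cdot,0)=x_0^n,\ \ y_i=0\text{ on }(\tau_i,\tau)\text{ for all }i\big\}\ \longrightarrow\ \infty,$$

*where the infimum of the empty set is $\infty$. In particular, the quasi-static feedback is not global.*

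The mechanism is as follows. Two packets in the initial state collide and generate a fast wave that runs toward the clamp. The input must cancel this wave. The cancelling wave amplifies both packets, so a still larger cancelling wave is needed.

*Proof.* Replacing $e_1$ by $-e_1$ if necessary, assume $\Gamma_0<0$. Put $\mu_j=|\omega_j\Gamma_0|/2$.

*Step 1: the domain.* Let $\gamma^+\le\gamma_3$ be the smallest transport time above $\gamma_2$. Put $c=(\gamma_2+\gamma^+)/2$ and $\theta=t+cz$. For small $\delta\in(0,c-\gamma_2)$ and $\vartheta\ge c$, define

$$\Omega_*=\{z\ge0,\ t\ge0,\ s_2\le\gamma_2+\delta,\ t+\gamma^+z\le\gamma^+\},\qquad \Omega(\vartheta)=\Omega_*\cap\{\theta\le\vartheta\}.$$

Every ray that meets $\Omega(\vartheta)$ has its base point for the mixed problem in $\Omega(\vartheta)$. For $|s|<\tau_i$, this holds because $\Omega(\vartheta)$ contains $[0,1]\times\{0\}$. For $s>\tau_i$, the incoming leg can meet $\Omega_*$ only if $\tau_i\le\gamma_2$. Along such a leg, and along every outgoing leg, none of $s_2$, $\theta$ and $t+\gamma^+z$ increases toward the vertex. So the mixed problem restricts to an ordered ray problem on $\Omega(\vartheta)$.

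The set $U=\Omega_*\cap\{\theta>c\}$ is a nonempty triangle within distance $O(\delta)$ of the corner $(1,0)$. Fix an interior point $P$ of $U$. For small $\delta$, the lines $s_1=s_1(P)$ and $s_3=s_3(P)$ meet $t=0$ at points with $0<z<1$.

For $j=1,3$, choose $\chi_j\in C_c^\infty(\mathbb R;[0,1])$ equal to $1$ near $s_j(P)$. Take the supports so small that $\chi_j(\gamma_jz)$ is supported in $0<z<1$ and $\chi_1(s_1)\chi_3(s_3)$ is supported in $U$. On $\Omega_*$, we may also assume that both $\chi_j(s_j)$ vanish unless $z=1-O(\delta)$. For $j=1$ this follows from $t\ge0$. For $j=3$ it follows from $(\gamma_3-\gamma_2)z=s_3-s_2\ge s_3-\gamma_2-\delta$.

*Step 2: the envelopes.* Orient the lines $s_1=\mathrm{const}$ and $s_2=\mathrm{const}$ by increasing $z$, and the lines $s_3=\mathrm{const}$ by decreasing $z$. Then $\theta$ increases along all three families, at the rates $|c-\gamma_j|$. For $A>0$, consider on $\Omega_*$ the equations

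$$Y_j=Y_j^0+\mu_j\int Y_lY_m\,|\mathrm dz|,\qquad (Y_1^0,Y_2^0,Y_3^0)=\big(A\chi_1(s_1),\,0,\,A\chi_3(s_3)\big). \tag{18}$$

The integral extends over the preceding part, within $\Omega_*$, of the line $s_j=\mathrm{const}$.

The Picard iterates starting from $Y^0$ increase pointwise to a Borel solution $Y$ with values in $[0,\infty]$. By induction, $Y=Y^0$ on $\Omega(c)$. In particular, $Y=Y^0$ on $t=0$, and $Y=0$ near $z=0$.

We claim that $Y(P)$ is infinite for large $A$. On a small disk around $P$ we have $Y_1,Y_3\ge A$. Consequently $Y_2\ge c_0A^2$ on the concentric disk $B$ of half the radius, with $c_0>0$ independent of $A$. For $A\ge1/c_0$, all three functions are thus at least $A$ on $B$.

Choose $h>0$ such that $B$ contains every path that starts at $P$, runs backward along the three families, and stays in $\theta\ge\theta_1:=\theta(P)-h$. Put $\mu=\min_j\mu_j/|c-\gamma_j|$. On the union of these paths, (18) gives by induction $Y_j\ge\nu_N(\theta)$ for all $j$ and $N$, where

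$$\nu_0=A,\qquad \nu_{N+1}(\theta)=A+\mu\int_{\theta_1}^\theta\nu_N(\theta')^2\,\mathrm d\theta'.$$

These are the Picard iterates of $\nu'=\mu\nu^2$, $\nu(\theta_1)=A$. They diverge at $\theta(P)$ if $\mu Ah>1$. We fix such an $A\ge1/c_0$.

Let $\vartheta_*\le\theta(P)$ be the supremum of those $\vartheta$ for which $Y$ is bounded on $\Omega(\vartheta)$. Suppose that all $Y_j\le H$ on $\Omega(\vartheta)$, with $H\ge A$. Then all iterates are at most $2H$ on $\Omega(\vartheta+h')$, provided that $H+Ch'(2H)^2\le2H$. Hence $\vartheta_*>c$, and the supremum of $Y$ on $\Omega(\vartheta)$ tends to infinity as $\vartheta\uparrow\vartheta_*$.

Let $Y_j^*(s)$ be the supremum of $Y_j$ over the line $s_j=s$ in $\Omega(\vartheta)$. The three families are transversal, so the Cauchy–Schwarz inequality in (18) gives $Y_j\le A+C\|Y_l^*\|_{L^2}\|Y_m^*\|_{L^2}$. Therefore

$$\max_j\|Y_j^*\|_{L^2}\to\infty\qquad\text{as }\vartheta\uparrow\vartheta_* . \tag{19}$$

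*Step 3: approximate solutions.* Fix $\vartheta\in(c,\vartheta_*)$. On $\Omega(\vartheta)$, put

$$\tilde x^n=2\sum_{j=1}^3Y_j\cos(n\omega_js_j)\,e_j,\qquad x_0^n=\tilde x^n(\cdot,0). \tag{20}$$

The states $x_0^n$ do not depend on $\vartheta$. They are smooth, compactly supported in $(0,1)$ and uniformly bounded. The functions $\tilde x^n$ vanish near $z=0$ and are bounded in $\mathcal X(\Omega(\vartheta))$ uniformly in $n$.

By the signs of $\omega_j$ and $\Gamma_0$, equation (18) implies

$$\operatorname{sgn}(\gamma_j)\,(\partial_z-\gamma_j\partial_t)Y_j=\tfrac12\omega_j\Gamma_0Y_lY_m. \tag{21}$$

By (4) and (17),

$$Q(\tilde x^n)=\sum_j\omega_jY_lY_m\Big(\cos(n\omega_js_j)+\cos\big(n(\omega_ls_l-\omega_ms_m)\big)\Big)\Gamma(\cdot,e_l,e_m). \tag{22}$$

Consider the residual $\rho_k^n=f_k(\tilde x^n)-D_k\tilde x_k^n$. The phase $\omega_js_j$ is constant along the legs of $x_k$ only if $c_k=\gamma_j$. In that case, the corresponding term of $S\tilde x^n$ vanishes by (I1). The corresponding term of (22) cancels $\sigma_kD_k\tilde x_k^n$ by (I2) and (21). The phase $\omega_ls_l-\omega_ms_m$ is constant along the legs of $x_k$ only in the case covered by (I3), where its coefficient vanishes.

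On each leg, $\rho_k^n$ is therefore a finite sum of terms $b(z)\cos(n(\kappa z+\kappa'))$. Here $\kappa\ne0$, and $b$ is uniformly bounded and independent of $n$. By the Riemann–Lebesgue lemma, the integrals of these terms tend to zero uniformly over all subintervals. Dominated convergence in $s$ then gives

$$\|\Psi(\tilde x^n)-d^n\|_{\Omega(\vartheta)}=\|\mathcal J\rho^n\|_{\Omega(\vartheta)}\to0, \tag{23}$$

where $d^n$ is the data of the mixed problem for $x_0^n$ and $v=0$.

*Step 4: conclusion.* Suppose that the theorem is false. Then, along a subsequence, there are trajectories $x^n$ with the required outputs and bounded inputs. By Lemma 1(b) for the temporal problem, $\|x^n\|_{[0,1]\times[0,\tau]}\le R$ for some $R$, which does not depend on $\vartheta$.

On $\Omega(\vartheta)$ we have $\Psi(x^n)=d^n$. So (23) and Lemma 1(a) give $\|x^n-\tilde x^n\|_{\Omega(\vartheta)}\to0$. For each $j$, it follows that

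$$R^2\ \ge\ \lim_{n\to\infty}\int4\cos^2(n\omega_js)\,Y_j^*(s)^2\,\mathrm ds=2\|Y_j^*\|_{L^2}^2 .$$

For $\vartheta$ close to $\vartheta_*$, this contradicts (19). ∎

**Remark 3.** The physical input $u$ diverges as well. Let $\mathcal E=\sum_a|c_a|x_a^2$ be the energy density. By (4) and (6),

$$\partial_t\mathcal E=\partial_z(V^TF),\qquad \partial_z(z\mathcal E)-\partial_t\Big(z\sum_a|c_a|c_ax_a^2\Big)=O(|x|^2).$$

Both identities can be integrated along rays. With norms and maxima taken over $(0,\tau)$, they give

$$\max_t\|x(\cdot,t)\|_X^2\le C\|x_0\|_X^2+C\|u\|\,\|x(1,\cdot)\|,\qquad \|x(1,\cdot)\|^2\le C\max_t\|x(\cdot,t)\|_X^2 .$$

Hence $\|\bar u\|\le C(\|x_0\|_X+\|u\|)$.

### B. The criterion

**Theorem 4.** *(a) For a standard beam with $\alpha_2\ne\beta_3$ and $\alpha_3\ne\beta_2$, the quasi-static feedback is global if and only if*

$$\alpha_1=\alpha_2=\alpha_3\quad\text{and}\quad\beta_1=\beta_2=\beta_3. \tag{24}$$

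*(b) For general $M$, $K$ and $\xi_0$, assume that $S_{ka}=0$ whenever $c_k=c_a$, and that no four different slownesses have cross ratio $-1$. Then the quasi-static feedback is global if and only if (16) holds.*

The hypothesis in (a) is the assumption of distinct speeds made in [1], applied to both bending planes. The first hypothesis in (b) is automatic if the six speeds are different.

*Proof.* (a) By (5), $\Gamma$ vanishes except on two kinds of triples, in which $\{i,j,k\}=\{1,2,3\}$. Let $\sigma,\sigma',\sigma''$ be the directions of the three waves, and put $W_i=J_i\beta_i$. Up to a nonzero factor,

$$\Gamma=\begin{cases}\sigma\alpha_i+\sigma'\alpha_j&\text{for the force waves }i,j\text{ and the moment wave }k,\\ \sigma W_i+\sigma'W_j+\sigma''W_k&\text{for the moment waves }i,j,k.\end{cases} \tag{25}$$

Assume (24). A triple of the first kind with three different slownesses has $\sigma'=-\sigma$, so $\Gamma=0$. A triple of the second kind cannot have three different slownesses. Thus (16) holds and Theorem 2 applies.

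For the converse, take coordinate vectors $e_1,e_2,e_3$ from a triple in (25), with $\Gamma_0\ne0$ and $\gamma_1<0<\gamma_2<\gamma_3$. The matrix $S$ couples only force wave 2 with moment wave 3, and force wave 3 with moment wave 2. So (I1) holds by hypothesis.

The vector $\Gamma(\cdot,e_l,e_m)$ is supported on the two directions of the wave $e_j$, which have the slownesses $\pm\gamma_j$. This gives (I2). The equation in (I3) never holds for $c_k=\gamma_j$, and for $c_k=-\gamma_j$ it reads $\gamma_j^2=\gamma_l\gamma_m$. By the signs of the $\gamma_j$, this is possible only for $j=1$. The triad is therefore isolated unless the outgoing speed is the geometric mean of the two incoming speeds. It remains to find such a triad whenever (24) fails.

*Unequal force speeds.* Let $\alpha_i\ne\alpha_j$. If $\beta_k^2\ne\alpha_i\alpha_j$, take both force waves incoming and the moment wave outgoing. Then $\Gamma_0$ is proportional to $\alpha_i+\alpha_j$. Otherwise $\beta_k$ lies strictly between $\alpha_i$ and $\alpha_j$. In that case, take force wave $j$ outgoing and the other two waves incoming. Then $\Gamma_0$ is proportional to $\alpha_i-\alpha_j$, and $\alpha_j^2\ne\alpha_i\beta_k$.

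*Unequal moment speeds.* Take moment wave $k$ outgoing, where the other two speeds $\beta_i$ and $\beta_j$ differ. This choice fails only if $W_k=W_i+W_j$ or $\beta_k^2=\beta_i\beta_j$. If the three speeds are different, there are three choices of $k$, and each relation excludes at most one. If exactly two speeds coincide, there are two choices. The first relation excludes at most one of them and the second excludes none.

In all cases Theorem 3 applies.

(b) Sufficiency is Theorem 2. If (16) fails, some triple with different slownesses has $\Gamma\ne0$. By (5), this value has the form $\sigma P_1+\sigma'P_2+\sigma''P_3$, with $P_1,P_2,P_3$ independent of the directions.

If the directions are mixed, we may reverse all of them if necessary, so that exactly one wave is outgoing. If they are all equal, the three speeds are different and $P_1+P_2+P_3\ne0$. The three values obtained with exactly one outgoing wave add up to this sum, so one of them is nonzero. In both cases, $\Gamma$ is nonzero on components with slownesses $\gamma_1<0<\gamma_2<\gamma_3$.

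Choose unit vectors $e_j$ on these components that maximize $|\Gamma(e_1,e_2,e_3)|$. The Lagrange conditions give (I2), and (I1) holds by hypothesis. A slowness $c_k$ satisfying the equation in (I3) would differ from $\gamma_1,\gamma_2,\gamma_3$ and have cross ratio $-1$ with them. Hence (I3) is vacuous, and Theorem 3 applies. ∎

**Remark 4.** A prismatic beam of isotropic material has $\alpha_1=\beta_2=\beta_3=\sqrt{E/\varrho}$, $\beta_1=\sqrt{G/\varrho}$ and $\alpha_{2,3}=\sqrt{k_{2,3}G/\varrho}$ [14]. Here $E$ and $G$ are Young's modulus and the shear modulus, $\varrho$ is the density, and $k_{2,3}$ are the shear correction factors. In the usual case $E>G\ge k_{2,3}G$, its quasi-static feedback is not global. The triad consists of an outgoing bending wave, an incoming axial wave and an incoming shear wave.

In this case the proof uses only that the axial force and the bending moments at the clamp vanish for a short time $\delta$ after their transport time. The obstruction therefore affects every controller with this property, including nonlinear versions of the backstepping designs [7], [8] that retain it.

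## VI. State feedback tracking controller

Let $y_{\rm r}\in L^2_{\rm loc}(\mathbb R)^6$ be a reference, and put $(x_{\rm r}(\cdot,t),\zeta_{\rm r}(t))=\Phi(y_{\rm r}(t+\cdot))$. Since (14) is linear and decoupled, error dynamics of the kind used in [1] can be assigned directly. We state the finite-time case.

**Corollary 1.** *(a) For all $x_0$ and $\zeta_0$, the dynamic feedback (13) with $v(t)=y_{\rm r}(t+\tau)$ achieves $x(\cdot,t)=x_{\rm r}(\cdot,t)$ for $t\ge2\tau$. For $(x_0,\zeta_0)$ in a bounded set, there is an $L$ such that*

$$\|x(\cdot,t)-x_{\rm r}(\cdot,t)\|_X\le L\big(\|x_0-x_{\rm r}(\cdot,0)\|_X+\|\zeta_0-\zeta_{\rm r}(0)\|_Z\big),\qquad t\ge0.$$

*(b) The quasi-static feedback with $v_i(t)=y_{{\rm r},i}(t+\tau_i)$ achieves the same settling time for all $x_0$ near $x_{\rm r}(\cdot,0)$. If (16) holds, it does so for all $x_0\in X$.*

*Proof.* The closed-loop trajectories exist by Theorems 1 and 2. In both cases $y=y_{\rm r}$ on $(\tau,\infty)$, so uniqueness for the spatial problem gives $x=x_{\rm r}$ for $t\ge2\tau$. In (a), the $L^2$ norm of $\eta(\cdot,t)-y_{\rm r}(t+\cdot)$ does not increase. The estimate on $[0,2\tau]$ then follows from the Lipschitz properties of $\Phi$ and $\Phi^{-1}$. ∎

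The dynamic extension thus delays the fast output components from $\tau_i$ to $\tau$, but leaves the guaranteed settling time of the state unchanged.

## VII. Concluding remarks

With the load at the clamp as flat output, the geometrically exact beam with constant mass and stiffness matrices always has a global HCF after a dynamic extension. Under the assumptions of Theorem 4, the quasi-static design of the linear theory is global exactly when no three waves with different velocities are coupled. The obstruction is invisible in the linearizations, since the feedback exists near every trajectory. Apart from the computations for standard beams, only the antisymmetry of the bracket was used, so the general results also hold for (1) on any finite-dimensional Lie algebra.

Theorem 3 rules out bounds on bounded sets. It does not decide whether (15) is unsolvable for some individual state, and it does not exclude a global quasi-static design based on a different, nonlinear flat output. These questions remain open, as do the resonant cases excluded in Theorem 4 and the case of spatially varying speeds.

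## Appendix: Proof of Lemma 1

For $\delta>0$, divide $\Omega$ into finitely many slabs $\Omega_j=\{j\delta\le r<(j+1)\delta\}$. Each branch passes through the slabs in increasing order and covers a distance of at most $\delta$ in $z$ in each of them. If $\varphi$ is supported in $\Omega_j$, then $\mathcal J\varphi$ vanishes on the earlier slabs, and the Cauchy–Schwarz inequality gives

$$\|\mathcal J\varphi\|_\Omega\le\sqrt\delta\,\|\varphi\|_{L^2(\Omega_j)}. \tag{26}$$

*(a)* By (9), (10) and (26),

$$\|x-\tilde x\|_{\Omega_j}\le\|\Psi(x)-\Psi(\tilde x)\|_\Omega+C(1+2R)\sqrt\delta\sum_{l\le j}\|x-\tilde x\|_{\Omega_l}.$$

Choose $\delta$ with $C(1+2R)\sqrt\delta\le\frac12$. The term with $l=j$ can then be absorbed, and induction on $j$ proves the estimate. In particular, $\Psi$ is injective.

The same argument bounds the linear operators $I-\mu\mathcal Jf'(x)$ from below, uniformly in $\mu\in[0,1]$. By the method of continuity, $\Psi'(x)$ is invertible. Since $\Psi$ is a continuous polynomial map, the analytic inverse function theorem completes the proof of (a).

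*(b)* Let $x$ be a solution and let $\ell\ge0$. On each branch, mark the endpoint of the initial portion on which $r<\ell$. If this portion is empty, mark the base point. Let $G(\ell)$ be the sum of the squared amplitudes at the marked points, weighted by $w_a$, summed over $i$ and integrated over $s$.

Then $G$ is bounded and $G(0)\le C\|d\|^2$. Since $x$ and $f(x)$ are in $L^2(\Omega)$, integration along the branches gives

$$G(\ell)=G(0)+2\iint_{\{r<\ell\}}\sum_aw_ao_ax_af_a(x)\,\mathrm dz\,\mathrm dt .$$

The cubic part of the integrand vanishes by (11). Because $r$ increases at least at unit rate along the branches,

$$G(\ell)\le G(0)+C\iint_{\{r<\ell\}}|x|^2\,\mathrm dz\,\mathrm dt\le G(0)+C\int_0^\ell G(\ell')\,\mathrm d\ell'.$$

Gronwall's inequality yields $G\le C\|d\|^2$.

Now integrate from the marked points for $\ell=j\delta$, using (9) and (26). This gives

$$\|x\|_{\Omega_j}\le H+C\sqrt\delta\,\big(\|x\|_{\Omega_j}+\|x\|_{\Omega_j}^2\big), \tag{27}$$

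where $H=C\|d\|$ does not depend on $\delta$. The same inequality holds for solutions with the data $\mu d$, $0\le\mu\le1$.

Assume $d\ne0$ and choose $\delta$ with $C\sqrt\delta\,(1+2H)<\frac12$. Then (27) excludes $\|x\|_{\Omega_j}=2H$. Let $I$ be the largest subinterval of $[0,1]$ containing $0$ on which $\Psi(x^\mu)=\mu d$ is solvable. By (a), $I$ is relatively open, and $x^\mu$ is continuous in $\mu$ with $x^0=0$. Hence $\|x^\mu\|_{\Omega_j}<2H$ for all $j$ and all $\mu\in I$.

The solutions $x^\mu$ are thus bounded in terms of $\|d\|$ alone. By (a) they are Lipschitz in $\mu$, so $I$ is also closed and equals $[0,1]$. This proves existence, with a bound that is uniform on bounded sets of data. Uniqueness, analyticity and the Lipschitz property follow from (a). ∎
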